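# Orthogonal Matching Pursuit After Its First Incorrect Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the orthogonal matching pursuit (OMP) algorithm for a $k$-sparse signal, stopped when the residual reaches the noise level or a fixed multiple of it. If some nonzero components are small, OMP may select incorrect variables, and we ask how many it can select before it stops. Let $\mu<\frac{1}{2k-1}$ bound the mutual incoherence and put $\delta=1-(2k-1)\mu$. It is shown that the worst-case number of steps is of exact order $k^2/(\delta^2(1+k\delta))$, and the leading constant is found as $\delta\to0$, uniformly in $k$. For the standard stopping rule the number is asymptotic to $3\pi^2k/(8\delta^3)$ if also $k\delta\to\infty$. This gives Lebesgue-type inequalities with any constant $\tau\ge1$ in the whole range $\mu<\frac1{2k-1}$. The Exact Recovery Condition alone also bounds the number of steps, but the sharp bound is quadratic in $k$. Finally, for every $k\ge2$ there are values $\mu<\frac{1}{2k-1}$ at which the estimation error of OMP with the standard rule is not bounded by any multiple of the noise level, although $\ell_1$ minimization is stable there.**

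***Index Terms*—Exact recovery condition, Lebesgue-type inequality, mutual incoherence, orthogonal matching pursuit (OMP), stable recovery, stopping rule.**

## I. Introduction

A basic task in signal processing is to recover a sparse vector $\beta\in\mathbb R^p$ from the observation

$$y=X\beta+\epsilon,\qquad \|\epsilon\|_2\le b. \tag{1}$$

Here $X\in\mathbb R^{n\times p}$ has columns $X_1,\dots,X_p$ of unit length, and the support $T$ of $\beta$ has at most $k$ elements. Write $X(S)$ for the submatrix of columns indexed by $S$. The columns of $X(T)$ are called *correct* variables and the others *incorrect*.

Two conditions on $X$ are standard. The Mutual Incoherence Property (MIP) requires

$$\max_{i\ne j}|\langle X_i,X_j\rangle|\le\mu<\frac1{2k-1}. \tag{2}$$

The Exact Recovery Condition (ERC) of Tropp (2004), in quantitative form, requires

$$\lambda_{\min}(X(T)'X(T))\ge\lambda>0,\qquad \max_{j\notin T}\|(X(T)'X(T))^{-1}X(T)'X_j\|_1\le M<1. \tag{3}$$

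Cai and Wang (2011) analyzed OMP with the rule that stops as soon as the residual has norm at most $b$. Under either condition, they showed that OMP returns $T$ if all nonzero coefficients are large, and that in general it selects the large ones before any incorrect variable. They pointed out that incorrect variables may be selected afterwards, and they prevented this by multiplying the threshold by a factor of order at least $\sqrt k$.

This leaves open what the original algorithm does after its first mistake. How many incorrect variables can it select? Is that number bounded independently of the dimensions and the signal-to-noise ratio? Is the final estimate still accurate? The difficulty is that (2) and (3) say little about large sets of incorrect variables. Under (2) about $1+1/\mu$ columns may be linearly dependent, and (3) does not bound the correlations among incorrect variables at all.

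In this paper we answer these questions. The number of steps is bounded under either condition, and we determine its worst case. It is linear in $k$ under the MIP with a fixed margin $\delta=1-(2k-1)\mu$, and quadratic in $k$ under the ERC. Thus the two conditions, which are interchangeable in the results of Cai and Wang, behave differently once a mistake has been made. When $\delta$ is small the run can be much longer than $1/\mu$ steps. We use this to show that OMP can be unstable under (2).

The paper is arranged as follows. Section II fixes the algorithm and the notation, and Section III states the results. Section IV compares them with earlier work. Section V presents the tools behind the upper and lower bounds, and Section VI contains the proofs.

## II. The OMP Algorithm

Fix $\tau\ge1$. Let $P_S$ denote the orthogonal projection onto the span of $X(S)$.

- Step 1: Set $t=0$, $S_0=\emptyset$, $P_0=0$ and $r_0=y$.
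- Step 2: If $\|r_t\|_2\le\tau b$, set $N=t$ and stop.
- Step 3: Form $S_{t+1}$ by adding to $S_t$ an index $i$ that maximizes $|\langle X_i,r_t\rangle|$.
- Step 4: Set $P_{t+1}=P_{S_{t+1}}$ and $r_{t+1}=(I-P_{t+1})y$. Increase $t$ by one and return to Step 2.

The output $\hat\beta$ is the least squares fit of $y$ on $X(S_N)$, extended by zeros. The standard rule is $\tau=1$. If $X'r_t=0$, then $\|r_t\|_2^2=\langle r_t,\epsilon\rangle\le b\|r_t\|_2$ and the algorithm stops. Hence the selected columns are linearly independent and $\hat\beta$ is well defined.

Let $N^{\rm MIP}_\tau(k,\mu)$ be the supremum of $N$ over all $n,p,X,\beta,\epsilon,b$ satisfying (1) and (2), and over all ways of breaking ties. Define $N^{\rm ERC}_\tau(k,M,\lambda)$ in the same way with (3) in place of (2). The number of incorrect selections always lies between $N-k$ and $N$. In the long runs constructed below, every selection is incorrect, however ties are broken.

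Throughout, $k\ge2$ and

$$\theta=\arcsin(1/\tau)\in(0,\pi/2].$$

The constants in $O(\cdot)$ and $\asymp$ depend only on $\tau$. We write $\|\cdot\|$ for $\|\cdot\|_2$ and $x_+=\max(x,0)$.

## III. The OMP Algorithm: Number of Steps and Stability

### A. Number of Steps Under the MIP

For $0<\mu<\frac1{2k-1}$ put

$$\delta=1-(2k-1)\mu,\qquad Q=\sum_{j\ge0}(\delta-j\mu)_+^2 .$$

**Theorem 1:** For all $k\ge2$ and $0<\mu<\frac1{2k-1}$,

$$N_\tau^{\rm MIP}(k,\mu)\asymp\frac{k^2}{\delta^2(1+k\delta)}. \tag{4}$$

Moreover, there is $\delta_0>0$, depending only on $\tau$, such that for $\delta\le\delta_0$,

$$N_\tau^{\rm MIP}(k,\mu)=(1+O(\delta))\,\frac{\theta^2(1-\mu)k^2}{Q}. \tag{5}$$

There are two regimes as $\delta\to0$. If $\delta\le\mu$, then $Q=\delta^2$ and the blow-up is quadratic in $1/\delta$. If $k\delta\to\infty$, then $Q\sim2k\delta^3/3$ and the blow-up is cubic:

$$N_\tau^{\rm MIP}(k,\mu)\sim\frac32\arcsin^2(1/\tau)\,\frac{k}{\delta^3}.$$

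In particular, a fixed safety factor $\tau$ changes only the constant.

*Remark 1:* Let $\sigma_k(y)$ be the error of the best approximation of $y$ by $k$ columns. This is the least $b$ for which $y$ can be written in the form (1). So $N_\tau^{\rm MIP}(k,\mu)$ is exactly the number of steps that guarantees the Lebesgue-type inequality $\|r_t\|\le\tau\sigma_k(y)$ for every $y$ and every $X$ satisfying (2).

### B. Number of Steps Under the ERC

**Theorem 2:** For $k\ge2$, $0\le M<1$ and $0<\lambda\le1$,

$$N_\tau^{\rm ERC}(k,M,\lambda)\le k+\left\lceil\frac{\theta^2k(k-\lambda)}{(1-M)^2\lambda^2}\right\rceil. \tag{6}$$

If $M\ge2/3$, then

$$N_\tau^{\rm ERC}(k,M,\lambda)=\frac{\theta^2k(k-\lambda)}{(1-M)^2\lambda^2}+O\!\left(\frac{k}{(1-M)\lambda}\right). \tag{7}$$

Thus OMP can select of the order of $k^2$ incorrect variables even when the correct ones are orthonormal and $M=2/3$.

Condition (2) implies (3) with $\lambda=1-(k-1)\mu$ and $M=k\mu/\lambda$; see Lemmas 1 and 2 of Cai and Wang (2011). In this case $(1-M)\lambda=\delta$ and $\lambda>k\mu$, so (6) gives the explicit bound

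$$N_\tau^{\rm MIP}(k,\mu)\le k+\left\lceil\theta^2(1-\mu)k^2/\delta^2\right\rceil. \tag{8}$$

*Remark 2:* If $\epsilon\sim N(0,\sigma^2I_n)$, then $\|\epsilon\|\le\sigma(n+2\sqrt{n\log n})^{1/2}$ with probability at least $1-1/n$ (Cai and Wang, 2011, Lemma 3). With this value of $b$, the upper bounds above hold for Gaussian noise with the same probability.

### C. Instability

The prediction error always satisfies $\|X\hat\beta-X\beta\|\le(1+\tau)b$. The coefficients can behave much worse. Put

$$\Lambda=\frac{k}{\delta^2(1+k\delta)}.$$

**Theorem 3:** There are positive constants $\delta_0,c_0,C_0$, depending only on $\tau$, such that the following hold for $k\ge2$ and $0<\delta\le\delta_0$.

(a) There is an instance of (1) and (2) with $b>0$ and $\|\hat\beta-\beta\|\ge e^{c_0\Lambda}\,b$.

(b) If $\tau=1$ and $\Lambda\ge C_0\log k$, then $\|\hat\beta-\beta\|/b$ is unbounded over instances of (1) and (2) with $b=\|\epsilon\|>0$.

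The condition on $\Lambda$ in (b) holds when $\delta$ is at most a small constant times $(\log k)^{-1/3}$. So for every $k\ge2$ there is an interval of values $\mu<\frac1{2k-1}$ on which OMP with the standard rule satisfies no bound $\|\hat\beta-\beta\|\le C(k,\mu)\,b$, even when the noise level is known exactly.

## IV. Discussions

The closest earlier results are Lebesgue-type inequalities for incoherent dictionaries. Gilbert, Muthukrishnan, and Strauss (2003) and Tropp (2004) bounded $\|r_k\|$ by $\sigma_k(y)$ times a factor of order $\sqrt k$. After intermediate results, including those of Donoho, Elad, and Temlyakov (2007), Livshitz (2012) proved $\|r_{2k}\|\le3\sigma_k(y)$ for $\mu\le\frac1{20k}$. Shao *et al.* (2022) obtained inequalities of this type for $\mu\le\frac1{18k}$. Theorem 1 covers every constant $\tau\ge1$ and the whole range $\mu<\frac1{2k-1}$, with the optimal order of the number of steps. The range cannot be enlarged, because (4) diverges at its endpoint.

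Zhang (2011), Livshitz and Temlyakov (2014), and Cohen, Dahmen, and DeVore (2017) proved Lebesgue-type inequalities with $O(k)$ steps under restricted isometry or unconditionality assumptions. See Makurin *et al.* (2026) for recent developments. Those assumptions concern sets of columns as large as the whole run. They do not follow from (3), nor from (2) when $\delta$ is small. Our upper bounds use the geometry of $X$ only during an initial part of the run.

Several ideas in the proofs have earlier sources.

- Lemma 1 below refines the inequality $\|r_j\|^2\le\|y-X\gamma\|^2+4\|\gamma\|_1^2/j$ of Barron *et al.* (2008). In particular it replaces $4$ by $\pi^2/4$.
- Livshitz (2012) already used the fact that incorrect selections remove part of the noise.
- Herzet *et al.* (2013) showed that each incorrect variable in the current support shifts the noiseless condition on $1/\mu$ by one. The terms $\delta-j\mu$ in $Q$ are a quantitative form of this.
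- Our examples begin with equiangular vectors, as does the proof by Cai, Wang, and Xu (2010) that (2) is sharp.

Regarding stability, Donoho, Elad, and Temlyakov (2006) proved that OMP is stable when the noise is small compared with the smallest nonzero coefficient. Cai, Wang, and Xu (2010) proved that constrained $\ell_1$ minimization has error $O(b/\delta)$ under (2), with no condition on the coefficients. Theorem 3 shows that the analogous statement for OMP is false. Siegel and Xu (2022) showed that OMP iterates can have arbitrarily large $\ell_1$ norm for general dictionaries. In Theorem 3 the blow-up occurs for a sparse signal, under the MIP, and exactly at the stopping time.

We have not determined the leading constant in (4) for fixed $\delta$. We also do not know whether the exponent in Theorem 3(a) or the logarithm in Theorem 3(b) is optimal.

## V. Understanding the Run After a Mistake

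### A. Why the Algorithm Stops

Under (2) or (3), the first incorrect variables can be selected only if they are correlated with the noise. Selecting them lowers the attainable squared residual to $b^2-G$ for some $G>0$. The next lemma converts this gap into a bound on the remaining time. It needs no condition on $X$ beyond normalization.

**Lemma 1:** Let $\gamma\in\mathbb R^p$, $j\ge1$, $t+j\le N$ and $B=\sum_{i\notin S_t}|\gamma_i|$. Then

$$\sin^2\theta\,\|r_{t+j}\|^2\le\|(I-P_t)(y-X\gamma)\|^2+\frac{\theta^2B^2}{j}.$$

Since $\sin\theta=1/\tau$, it follows that for $t\le N$ and $G>0$,

$$\|(I-P_t)(y-X\gamma)\|^2\le b^2-G\quad\Longrightarrow\quad N\le t+\lceil\theta^2B^2/G\rceil. \tag{9}$$

(If $B=0$, the hypothesis gives $\|r_t\|<b$ directly.)

Under the ERC we use only the first mistake to produce $G$. Under the MIP each of the first $\lceil\delta/\mu\rceil$ mistakes contributes, and this is the origin of $Q$. To measure the contributions, put

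$$m=1+\frac1\mu,\qquad D=\frac\delta\mu=m-2k,\qquad \nu_t=\frac{1+\mu}{m-t}.$$

The following estimate is standard.

**Lemma 2:** Assume (2), and let $|S|=t<m$. For distinct $i,j\notin S$,

$$1+\mu-\nu_t\le X_i'(I-P_S)X_i\le1,\qquad |X_i'(I-P_S)X_j|\le\nu_t.$$

If all pairwise inner products of the columns involved equal $-\mu$, then $X_i'(I-P_S)X_i=1+\mu-\nu_t$ and $X_i'(I-P_S)X_j=-\nu_t$.

### B. Why It Can Take So Long

The next lemma supplies runs for which (9) is nearly an equality. By *new coordinates* we mean finitely many extra dimensions, orthogonal to all vectors constructed so far.

**Lemma 3:** There are $K\ge1$ and $\kappa_0>0$, depending only on $\tau$, with the following property. Let $\theta/2\le\vartheta<\theta$ and $G>0$. Let $s$ be a vector with $V=\|s\|^2>0$, and suppose

$$\kappa:=\frac GV+\frac V{k^2}\le\kappa_0.$$

Put $L_*=\vartheta^2k^2/G$, and let $L$ be an integer in $[L_*/32,L_*]$. Then there are a vector $w$ in new coordinates and orthonormal vectors $q_1,\dots,q_L$ in the span of $s$ and the new coordinates such that

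$$g_t=\langle q_t,s+w\rangle,\qquad e_t=s+w-\sum_{j\le t}g_jq_j$$

satisfy:

1. $KV/k\ge g_1>\dots>g_L\ge\|e_L\|\sqrt{\cos\vartheta/(KL)}$, and $g_t\le(1+KjV/k^2)\,g_{t+j}$ for $1\le t<t+j\le L$;
2. $0<\langle e_t,s\rangle\le\langle e_{t-1},s\rangle\le(1+K\kappa)\sqrt{L/L_*}\;kg_t$ for $1\le t\le L$;
3. $\langle q_t,s\rangle=\omega_tg_t$ with $2\ge\omega_1\ge\dots\ge\omega_L\ge0$;
4. $\sin^2\vartheta\,\|e_L\|^2>\|w\|^2+G$ and $\|e_L\|^2\ge G/(2\cos\vartheta)$.

All our examples use this lemma in the same way. Let $x_1,\dots,x_k$ be linearly independent unit vectors with equal pairwise inner products. They will be the correct variables. Put $u=\sum_i x_i$. Call a vector *balanced* if it has the same inner product with every $x_i$. The balanced vectors form a subspace containing $u$.

Choose finitely many linearly independent balanced unit vectors $z_j$ with $\langle z_j,u\rangle\ge0$ whenever $c_j>0$, where $c_j\ge0$ are coefficients, and put $h=u+\sum_jc_jz_j$. Let $s$ be the component of $u$ orthogonal to all the $z_j$, and let $G\ge\|(I-P_T)h\|^2$. Apply Lemma 3. Let $X$ have the columns $x_i,z_j,q_t$, and set

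$$y=h+w,\qquad X\beta=P_Th,\qquad\epsilon=y-X\beta .$$

Here $P_Th$ is a positive multiple of $u$, and $\beta$ is supported on the $x_i$. By property 4,

$$\|\epsilon\|^2\le G+\|w\|^2<\|e_L\|^2/\tau^2. \tag{10}$$

The vector $s$ is balanced and $\langle s,u\rangle=V$. Hence every $v$ in the span of $s$ and the new coordinates satisfies

$$\langle v,z_j\rangle=0,\qquad\langle v,x_i\rangle=\langle v,s\rangle/k. \tag{11}$$

As long as only vectors $z_j$ have been selected, the correlation of such a $v$ with the residual is $\langle v,e_0\rangle$. For $v=q_t$ it is $g_t\le KV/k$.

Suppose that OMP begins by selecting all the $z_j$. Its residual is then $e_0$. Take $\vartheta=(1-\kappa)\theta$ and $L=\lfloor(1-3K\kappa)L_*\rfloor$. This is admissible for small $\kappa$, because $L_*\ge\vartheta^2/\kappa^2$. Property 2 and (11) give $0<\langle x_i,e_{t-1}\rangle<g_t$. Since the $g_t$ decrease, OMP goes on to select $q_1,\dots,q_L$ in order.

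By (10) we may take $b=\|e_L\|/\tau$. The residual norms decrease strictly, so the algorithm stops just after $q_L$. Therefore

$$N\ge L\ge(1-O(\kappa))\,\theta^2k^2/G. \tag{12}$$

## VI. Proofs

We prove Theorem 2 first, since (8) is used for Theorem 1. The lemmas are proved at the end.

### A. Proof of Theorem 2

*Upper bound.* The algorithm stops no later than the step at which all of $T$ has been selected. So either $N\le k$, or there is a first incorrect variable $z$, selected at a step $t\le k$. In the second case write

$$r_{t-1}=u+w,\qquad u=P_Tr_{t-1}=X(T)c,\qquad w=(I-P_T)y.$$

Then $\|w\|\le b$. Let $a=\|X(T)'u\|_\infty$. We have $a>0$, since otherwise the algorithm would already have stopped. From

$$\lambda\|c\|^2\le\|u\|^2\le a\|c\|_1\le a\sqrt k\,\|c\|$$

we get $\|c\|_1\le ka/\lambda$ and $\|u\|^2\le ka^2/\lambda$. The selection rule gives $|\langle z,r_{t-1}\rangle|\ge a$, and (3) gives $|\langle z,u\rangle|\le Ma$.

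Put $\xi=(1-M)\lambda/(k-\lambda)$. Let $\gamma$ equal $c/(1+\xi)$ on $T$ and zero elsewhere, and let

$$v=r_{t-1}-X\gamma=w+\frac{\xi}{1+\xi}u.$$

Then $|\langle z,v\rangle|\ge a(1-M+\xi)/(1+\xi)$. Since $z$ is a unit vector in the range of $P_t$,

$$\begin{aligned}\|(I-P_t)(y-X\gamma)\|^2&=\|(I-P_t)v\|^2\le\|v\|^2-\langle z,v\rangle^2\\&\le b^2-\frac{a^2}{(1+\xi)^2}\left[(1-M+\xi)^2-\frac{k\xi^2}{\lambda}\right]\\&=b^2-\frac{a^2}{(1+\xi)^2}\cdot\frac{(1-M)^2k}{k-\lambda}.\end{aligned}$$

Also $B\le ka/(\lambda(1+\xi))$. Now (9) gives (6).

*Lower bound.* Let $M\ge2/3$, and in this proof write $\delta=(1-M)\lambda\le\lambda/3$. We may assume that $\delta/k$ is smaller than a suitable constant. Otherwise the main term of (7) is absorbed by its error term.

Use the construction of Section V-B with $\langle x_i,x_j\rangle=-(1-\lambda)/(k-1)$. The Gram matrix of the $x_i$ has least eigenvalue $\lambda$, with the all-ones eigenvector, and $\|u\|^2=k\lambda$. For a balanced column $z$, the $\ell_1$ norm in (3) equals $|\langle z,u\rangle|/\lambda$. So (3) holds if $|\langle z,u\rangle|\le M\lambda$ for each incorrect column.

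Choose a balanced unit vector $z_0$ with $\langle z_0,u\rangle=M\lambda$. Put

$$s_1=u-M\lambda z_0,\qquad V_1=\|s_1\|^2=k\lambda-M^2\lambda^2,\qquad V=\frac{k\delta}{2K}.$$

Then $k\lambda/2<V_1<k\lambda$ and $V<V_1/3$. Using $s_1$ and one new coordinate, choose a balanced unit vector $q\perp z_0$ with $\langle q,s_1\rangle=\sqrt{V_1-V}$. Since

$$\frac{(V_1/k)^2}{V_1-V}<\frac{3\lambda}{2k}\le\frac34,$$

there is $A\in(V_1/k,\lambda)$ with $d:=A/\sqrt{V_1-V}\le\sqrt3/2$. Define

$$z_1=dq-\sqrt{1-d^2}\,z_0,\qquad h=u+cz_0,\qquad c=\frac{\delta}{1-\lambda/k}.$$

The component $s$ of $u$ orthogonal to $z_0$ and $z_1$ has $\|s\|^2=V$. Take

$$G=\|(I-P_T)h\|^2=c^2\left(1-\frac{M^2\lambda}k\right)=(1+O(\delta/k))\frac{\delta^2k}{k-\lambda}.$$

Then $\kappa=O(\delta/k)$, and Lemma 3 gives $g_t\le\delta/2\le\lambda/6$.

Condition (3) holds because $0\le\langle q_t,u\rangle\le2g_t\le M\lambda$ and

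$$-M\lambda\le\langle z_1,u\rangle=A-\sqrt{1-d^2}\,M\lambda\le\lambda-M\lambda/2\le M\lambda .$$

At the first step $z_0$ has correlation $a_0=M\lambda+c>\lambda$. This exceeds $g_t$ and $\langle x_i,y\rangle=\lambda+cM\lambda/k$. It also exceeds $|\langle z_1,y\rangle|=|A-\sqrt{1-d^2}\,a_0|$. So $z_0$ is selected, and the residual becomes $s_1+w$.

At the second step $z_1$ has correlation $A$, each $x_i$ has correlation $V_1/k<A$, and $g_t<A$. So $z_1$ is selected. Now (12) gives

$$N\ge(1-O(\delta/k))\,\theta^2k(k-\lambda)/\delta^2,$$

which together with (6) proves (7). ∎

### B. Proof of Theorem 1

First let $\delta\le\delta_0$, with $\delta_0$ sufficiently small. Then $\mu\asymp1/k$ and $D\asymp k\delta$. The sum $Q$ has at most $D+1$ nonzero terms, each at most $\delta^2$. At least $\lfloor D/2\rfloor+1$ of them are at least $\delta^2/4$. Hence

$$Q\asymp\delta^2(1+D)\asymp\delta^2(1+k\delta). \tag{13}$$

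In particular $k=O(\delta^2)\,k^2/Q$, so additive terms $O(k)$ do not affect (5).

*Upper bound.* If $\delta\le\mu$, then $Q=\delta^2$ and (8) suffices. Suppose $\delta>\mu$, and put $J=\lceil D\rceil\le2D=O(k\delta)$. If there are fewer than $J$ incorrect selections, then $N\le k+J$.

Otherwise let $F=\{f_0,\dots,f_{J-1}\}$ consist of the first $J$ incorrect indices, in order of selection. Let $t\le k+J$ be the step at which $f_{J-1}$ is selected. Choose $\gamma$ supported on $T\cup F$ with $X\gamma=P_{T\cup F}\,y$, and let $B=\sum_{i\notin S_t}|\gamma_i|$. If $B=0$, then $\|r_t\|\le b$ and $N=t$. So assume $B>0$.

By Pythagoras' theorem and Lemma 2 with $S=T$,

$$\begin{aligned}b^2-\|y-X\gamma\|^2&\ge\|(I-P_T)X(F)\gamma_F\|^2\\&\ge(1+\mu)\|\gamma_F\|^2-\nu_k\|\gamma_F\|_1^2\ge(1-J/k)\|\gamma_F\|^2.\end{aligned} \tag{14}$$

We next bound $\gamma_F$ from below. Just before $f_j$ is selected, the selected set $S$ contains $j$ incorrect indices and some number $i\le k-1$ of correct ones. Put $\nu=\nu_{i+j}$. Since $j<D$, we have $m-i-j>k+1$, and so $\nu\le1/k$. Let $B_j=\sum_{l\in T\setminus S}|\gamma_l|\ge B$.

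The residual has the same correlations with the columns of $X(T\cup F)$ as $(I-P_S)X\gamma$. Some $l\in T\setminus S$ has $|\gamma_l|\ge B_j/(k-i)$. By Lemma 2, the absolute correlation of $X_l$ is at least

$$\frac{(1+\mu)B_j}{k-i}-\nu(B_j+\|\gamma_F\|_1),$$

while that of $X_{f_j}$ is at most $|\gamma_{f_j}|+\nu(B_j+\|\gamma_F\|_1)$. Since $f_j$ is selected,

$$\begin{aligned}|\gamma_{f_j}|+\frac2k\|\gamma_F\|_1&\ge(1+\mu)B_j\left(\frac1{k-i}-\frac2{m-i-j}\right)\\&=\frac{(1+\mu)B_j(D+i-j)}{(k-i)(m-i-j)}\ge\frac Bk(\delta-j\mu).\end{aligned}$$

Take Euclidean norms over $j=0,\dots,J-1$ and use $\|\gamma_F\|_1\le\sqrt J\|\gamma_F\|$. This gives

$$(1+2J/k)\|\gamma_F\|\ge B\sqrt Q/k.$$

Combining this with (14) and (9),

$$N\le k+J+\left\lceil\frac{(1+2J/k)^2}{1-J/k}\cdot\frac{\theta^2k^2}{Q}\right\rceil.$$

As $J/k=O(\delta)$ and $\mu<\delta$, this is the upper bound in (5).

*Lower bound.* Choose unit vectors $x_1,\dots,x_k,-z_0,\dots,-z_{k-1}$ with all pairwise inner products equal to $-\mu$. They exist and are linearly independent, since the Gram matrix has least eigenvalue $\delta>0$. The $z_j$ are balanced. Put

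$$D'=(1+\delta)D,\qquad c_j=\frac{(D'-j)_+}{m-2-3D'},\qquad C_t=\sum_{j=t}^{k-1}c_j,\qquad h=u+\sum_{j=0}^{k-1}c_jz_j .$$

Here $m-2-3D'=(1-\mu-O(\delta))/\mu>0$. Thus $c_j=O(\delta)$ and $0\le C_t\le k$. We claim that

$$c_t(m-t)-2C_t>D-t\qquad(0\le t<k). \tag{15}$$

For $t\ge D'$ the left side is zero and the right side is negative. For $t<D'$ we have $C_t\le(1+D')c_t$, so the left side is at least $c_t(m-2-3D')=D'-t$. This proves (15).

We now compute $V$ and $G$. Lemma 2 gives

$$V=(1+\mu)k-\nu_kk^2=\frac{(1+\mu)kD}{k+D}\asymp k\delta$$

and

$$\|(I-P_T)h\|^2=(1+\mu)\|c\|^2-\nu_k\|c\|_1^2\le(1+\mu-\nu_k)\|c\|^2\le(1-\mu+\delta)\|c\|^2.$$

Also $\mu(D'-j)_+\le(\delta-j\mu)_++\delta^2$, and at most $D'+1$ of the $c_j$ are nonzero. By (13),

$$\|c\|\le\frac{\sqrt Q+\delta^2\sqrt{D'+1}}{1-\mu-O(\delta)}=(1+O(\delta))\frac{\sqrt Q}{1-\mu}.$$

We may therefore take $G=(1+O(\delta))Q/(1-\mu)$ in Section V-B. Then $\kappa=O(\delta)$ and $g_1=O(\delta)$. By (11) and property 3, $|\langle q_t,x_i\rangle|=O(\delta/k)\le\mu$. So $X$ satisfies (2).

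Suppose that $z_0,\dots,z_{t-1}$ have been selected, where $t<k$. Put $a_t=(k-C_t)/(m-t)\in[0,1]$. By Lemma 2,

$$\langle x_i,r_t\rangle=(1+\mu)(1-a_t),\qquad\langle z_j,r_t\rangle=(1+\mu)(c_j+a_t)\quad(j\ge t).$$

Inequality (15) says that $c_t+a_t>1-a_t$. It follows that $c_t+a_t>1/2$, and hence

$$\langle z_t,r_t\rangle>\max\{|\langle x_i,r_t\rangle|,\ 1/2\}. \tag{16}$$

The $c_j$ are nonincreasing and $g_1<1/2$. So $z_t$ is selected, up to relabeling vectors $z_j$ with equal coefficients. Thus OMP begins by selecting all the $z_j$, and (12) gives the lower bound in (5).

*Proof of (4).* For $\delta\le\delta_0$, this follows from (5) and (13). For $\delta>\delta_0$, the right side of (4) is of order $k$. An orthonormal design with $b=0$ gives $N_\tau^{\rm MIP}\ge k$. Monotonicity in $\mu$ and the case $\delta=\delta_0$ give $N_\tau^{\rm MIP}=O(k)$. ∎

### C. Proof of Theorem 3

Keep $x_i,z_j,h,V,G$ from the lower bound in Theorem 1. Apply Lemma 3 with $L=\lfloor L_*/16\rfloor$ and with $\vartheta\in[\theta/2,\theta)$ to be chosen later. For small $\delta_0$, property 2 gives

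$$0<\langle x_i,e_t\rangle\le\langle x_i,e_{t-1}\rangle\le g_t/3. \tag{17}$$

We replace the columns $q_t$ by badly conditioned columns with the same successive spans. Put

$$\ell=\left\lceil\frac3{2\mu}\right\rceil,\qquad\eta=\frac3{2\ell}\le\mu,\qquad\psi_t=q_t-\eta\sum_{j=1}^{\ell}q_{t-2j},\qquad d_t=\frac1{\|\psi_t\|},$$

where $q_i=0$ for $i\le0$. The new columns are $d_t\psi_t$, $1\le t\le L$. Note that $\ell\asymp k$ and $L/\ell\asymp\Lambda\ge\delta^{-2}$. Since $\|\psi_t\|^2\le1+3\eta/2\le3/2$, we have $1\ge d_1\ge\dots\ge d_L\ge4/5$.

*Incoherence.* For $t<t'$, the inner product $\langle\psi_t,\psi_{t'}\rangle$ vanishes unless $t'-t\in\{2,4,\dots,2\ell\}$. In that case it lies between $-\eta$ and $-\eta+\ell\eta^2=\eta/2$. By (11) and property 3, $\psi_t\perp z_j$ and $|\langle\psi_t,x_i\rangle|\le5g_1/k=O(\delta/k)$. So (2) holds.

*Order of selection.* We have $|\langle\psi_t,e_0\rangle|\le5g_1/2<1/2$. By (16), OMP still begins with all the $z_j$.

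Suppose the residual is $e_{t-1}$. The column $d_t\psi_t$ has correlation $d_tg_t$, which exceeds the correlations of the $x_i$ by (17). For $t'>t$,

$$\langle\psi_{t'},e_{t-1}\rangle=g_{t'}-\eta\sum_{1\le j\le\ell,\ t'-2j\ge t}g_{t'-2j}.$$

Since $\ell V/k^2=O(\delta)$, property 1 bounds each summand by $\frac43g_{t'}$. The right side therefore lies in $[-g_{t'},g_{t'}]$. As $d_{t'}g_{t'}<d_tg_t$, OMP selects $d_t\psi_t$, and the residual becomes $e_t$.

*Part (a).* Take $\vartheta=\theta/2$ and $b=\|e_L\|/\tau$, which is allowed by (10). The algorithm stops just after $d_L\psi_L$. Let $\alpha_t/d_t$ be the fitted coefficient of $d_t\psi_t$. These columns are orthogonal to the $z_j$, so $\sum_t\alpha_t\psi_t=\sum_tg_tq_t$. That is,

$$\alpha_t=g_t+\eta\sum_{j=1}^\ell\alpha_{t+2j},\qquad\text{with }\alpha_i=0\text{ for }i>L.$$

Since $\eta\ell=3/2$, backward induction gives $\alpha_t\ge g_L(3/2)^{\lfloor(L-t)/(2\ell)\rfloor}$. The true coefficients of these columns are zero. Using the indices $t\le\ell$ and property 1,

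$$\frac{\|\hat\beta-\beta\|}{b}\ge\sqrt{\frac{\ell\cos\vartheta}{KL}}\left(\frac32\right)^{L/(2\ell)-2}.$$

Since $L/\ell\asymp\Lambda\ge\delta_0^{-2}$, this proves (a) for small $\delta_0$.

*Part (b).* Now $\theta=\pi/2$, and we let $\vartheta\uparrow\pi/2$. We add one more column, which lies almost in the span of the $\psi_t$.

Let $\xi>1$ solve $\eta\sum_{j=1}^\ell\xi^{-2j}=1$. Then $\xi^{2\ell}\ge3/2$. Let $v=\sum_tv_tq_t$ be the unit vector whose coordinates are a positive multiple of $-(-\xi)^{t-L}$. Then $\langle v,\psi_t\rangle=0$ for $t>2\ell$. For $t\le2\ell$,

$$|\langle v,\psi_t\rangle|\le|v_t|\le(3/2)^{1-L/(2\ell)}\le\mu, \tag{18}$$

where the last inequality holds because $\Lambda\ge C_0\log k$ with $C_0$ large.

Property 1 gives $g_t/g_{t+1}\le1+O(\delta/k)<\xi$. So the numbers $v_tg_t$ alternate in sign and increase in magnitude, and the last one is negative. Therefore, for every $t$,

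$$-g_L\le\sum_{j\ge t}v_jg_j\le0,\qquad\Big|\sum_{j\le t}v_jg_j\Big|\le g_L. \tag{19}$$

Summation by parts and property 3 give $|\langle v,s\rangle|=|\sum_t\omega_tv_tg_t|\le2g_L=O(\delta)$.

Put $\zeta=g_L/(2\|e_L\|)$. By properties 1 and 4, $\zeta\to0$ as $\vartheta\uparrow\pi/2$. Add the unit column

$$\chi=\sqrt{1-\zeta^2}\,v+\zeta\,e_L/\|e_L\|.$$

By (11), it is orthogonal to the $z_j$, and $|\langle\chi,x_i\rangle|\le(2g_L+\zeta\sqrt V)/k\le\mu$ for small $\zeta$. Since $e_L\perp\psi_t$, (18) shows that (2) still holds.

By (19), $|\langle\chi,e_{t-1}\rangle|\le g_L/2<d_tg_t$ for $1\le t\le L$. So the first $k+L$ selections are unchanged. Take $b=\|\epsilon\|$, which is positive because $h$ is not in the span of the $x_i$. By (10), the algorithm does not stop at the residual $e_L$.

At that point $\langle\chi,e_L\rangle=g_L/2$, so by (17) it selects $\chi$. The residual becomes zero and the algorithm stops. Among the selected columns, only $\chi$ has a component along $e_L$. Its fitted coefficient is therefore $\|e_L\|/\zeta$, and

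$$\|\hat\beta-\beta\|/b\ge1/\zeta\to\infty.\qquad∎$$

### D. Proofs of the Technical Lemmas

*Proof of Lemma 1:* For $i\ge t$ put $s_i=(I-P_i)X\gamma$ and

$$\Phi_i(\phi)=\|r_i\|^2+\|s_i\|^2-2\cos\phi\,\langle r_i,s_i\rangle=\sin^2\phi\,\|r_i\|^2+\|s_i-\cos\phi\;r_i\|^2.$$

Write $P_{i+1}-P_i=qq'$ with $\|q\|=1$, and let $g=\langle q,r_i\rangle$ and $f=\langle q,s_i\rangle$. The selected column $z$ satisfies $\langle z,r_i\rangle=\langle z,q\rangle g$, so $\|X'r_i\|_\infty\le|g|$. Since $r_i$ is orthogonal to $X(S_t)$,

$$|\langle r_i,s_i\rangle|=|\langle r_i,X\gamma\rangle|\le B|g|.$$

For $0\le\phi\le\phi'\le\pi/2$ it follows that

$$\begin{aligned}\Phi_{i+1}(\phi')-\Phi_i(\phi)&=-(g^2+f^2-2fg\cos\phi')+2(\cos\phi-\cos\phi')\langle r_i,s_i\rangle\\&\le-g^2\sin^2\phi'+2(\phi'-\phi)B|g|\sin\phi'\\&\le(\phi'-\phi)^2B^2.\end{aligned}$$

Increase the angle from $0$ to $\theta$ in $j$ equal steps. This gives $\Phi_{t+j}(\theta)\le\Phi_t(0)+\theta^2B^2/j$. The lemma follows because $\Phi_t(0)=\|(I-P_t)(y-X\gamma)\|^2$ and $\Phi_{t+j}(\theta)\ge\sin^2\theta\,\|r_{t+j}\|^2$. ∎

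*Proof of Lemma 2:* The case $t=0$ is immediate. For $t\ge1$, Gershgorin's theorem shows that the least eigenvalue of $X(S)'X(S)$ is at least $1-(t-1)\mu=\mu(m-t)$. Hence for $i,j\notin S$, possibly equal,

$$|X_i'P_SX_j|\le\frac{t\mu^2}{\mu(m-t)}=\nu_t-\mu.$$

This gives the inequalities. In the equiangular case, $X(S)'X_i$ is $-\mu$ times the all-ones vector, which is an eigenvector with eigenvalue $\mu(m-t)$. So $X_i'P_SX_j=\nu_t-\mu$. ∎

*Proof of Lemma 3:* As $\phi\to0$,

$$(\vartheta-\phi)\sin\phi\,\big(\cos\phi-(\vartheta-\phi)\sin\phi\big)=\vartheta\phi\,(1+O(\phi)).$$

For small $\kappa_0$, the left side therefore equals $G/V$ at some $\phi_0\asymp G/V$. Put

$$\Delta=\vartheta-\phi_0,\qquad R=\frac G\Delta,\qquad\omega=\frac1{\cos\phi_0-\Delta\sin\phi_0},\qquad\alpha=\frac1{\sqrt{\sin\vartheta\cos\vartheta}}.$$

Then $\Delta=(1+O(\kappa))\vartheta$, $\omega=1+O(\kappa)$ and $V=\omega R\csc\phi_0$.

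In the Hilbert space $L^2(\phi_0,\vartheta)\oplus\mathbb R$ define

$$Y=\sqrt R\,(\csc\phi,\ \alpha),\qquad Z=\omega\sqrt R\,(\cot\phi,\ \alpha\cos\vartheta).$$

Direct integration gives

$$\|Y\|^2=R(\cot\phi_0+\tan\vartheta),\qquad\langle Y,Z\rangle=\omega R\csc\phi_0=V,\qquad\|Z\|^2=\omega^2R(\cot\phi_0-\Delta)=V.$$

Thus $w=Y-Z$ is orthogonal to $Z$. Let $\phi_t=\phi_0+t\Delta/L$, and let $q_t$ be the normalized restriction of $Y$ to the interval $(\phi_{t-1},\phi_t)$. These finitely many vectors span a finite-dimensional space. We embed it isometrically, sending $Z$ to $s$ and the orthogonal complement of $Z$ to new coordinates.

The vector $e_t$ is $Y$ with its part on $(\phi_0,\phi_t)$ removed. Hence

$$g_t^2=R\int_{\phi_{t-1}}^{\phi_t}\csc^2\phi\,d\phi,\qquad\langle e_t,s\rangle=\omega R\csc\phi_t,\qquad\|e_L\|^2=\frac R{\sin\vartheta\cos\vartheta}.$$

In particular, the $g_t$ decrease strictly and

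$$\sqrt{G/L}\,\csc\phi_t\le g_t\le\sqrt{G/L}\,\csc\phi_{t-1}. \tag{20}$$

Since $L\asymp k^2/G$ and $\phi_0\asymp G/V$, we have for $j\ge0$

$$\frac{\sin\phi_{t+j}}{\sin\phi_{t-1}}\le\frac{\phi_{t+j}}{\phi_{t-1}}\le1+\frac{(j+1)\Delta}{L\phi_0}=1+O\big((j+1)V/k^2\big). \tag{21}$$

Property 1 follows from (20), (21) and the identity $G=\Delta\sin\vartheta\cos\vartheta\,\|e_L\|^2$. For property 2, the same two bounds give

$$\langle e_{t-1},s\rangle\le(1+O(\kappa))\frac G\vartheta\csc\phi_t\le(1+O(\kappa))\frac{\sqrt{GL}}{\vartheta}\,g_t=(1+O(\kappa))\sqrt{L/L_*}\;kg_t.$$

The ratio $\langle q_t,s\rangle/g_t$ is $\omega$ times a weighted average of $\cos\phi$ over $(\phi_{t-1},\phi_t)$. This gives property 3.

Finally,

$$\frac VR=\frac{\csc^2\phi_0}{\cot\phi_0-\Delta}>\cot\phi_0+\Delta,$$

so that

$$\|w\|^2=\|Y\|^2-V<R\tan\vartheta-R\Delta=\sin^2\vartheta\,\|e_L\|^2-G.$$

Also $\|e_L\|^2\ge G/(2\cos\vartheta)$, because $\Delta\sin\vartheta<2$. This is property 4. ∎
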